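\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,enumerate,mathtools}
\usepackage{hyperref}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\jump}{\mathrm{jump}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inf}{\mathrm{Inf}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Energy bounds and hardness for Segregation learning]
{Sharp energy bounds for Segregation learning and the hardness of improving on it}
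\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bozorgnia, Fotouhi, Arakelyan and Elmoataz model semi-supervised learning on a
weighted graph by minimizing the Dirichlet energy of densities with disjoint
supports. They then pass to a second model with a unique solution, called
Segregation learning. We determine how much energy this passage can lose and
ask whether the loss can be recovered. First, for any number of classes,
Segregation learning is within a factor $4/3$ of the minimum, and within
$1+\delta/(2+\delta)$ if its solution changes by at most $\delta\le1$ along each
edge. Both factors are attained. For two classes the minimum can be found in
polynomial time. For three classes, with one label each and general rational
weights, it is NP-hard to lower the energy of Segregation learning by any fixed
fraction, even when a fraction of order $\delta$ is known to be removable.
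Under the Unique Games Conjecture, and for small $\delta$, this holds with the
fraction $\delta/4$. Then, unless $\mathrm P=\mathrm{NP}$, no polynomial time
algorithm halves the worst-case excess energy of Segregation learning.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns semi-supervised classification, where the classes of a few
data points are known and those of the others have to be inferred. In the graph
based approach the data are the vertices of a graph $\cX$, and a weight
$w_{xy}\geq0$ measures how alike $x$ and $y$ are. For each class $i=1,\dots,k$
we are given a set $\Gamma_i$ of labeled vertices. We write $\Gamma$ for the
union of these sets and encode class $i$ by the basis vector $e_i\in\bR^k$.

{\it Laplace learning} \cite{ZGL} extends the labels by minimizing the energy
\[
J(\vv):=\sum_{\{x,y\}}w_{xy}|\vv(x)-\vv(y)|^2
\]
over all $\vv=(v_1,\dots,v_k):\cX\to\bR^k$ with $\vv=e_i$ on $\Gamma_i$. Its
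solution degenerates when labels are scarce \cite{CST}, which has led to
alternatives such as {\it Poisson learning} \cite{CCTS}.

Bozorgnia, Fotouhi, Arakelyan and Elmoataz \cite{BFAE} proposed an alternative
that comes from the spatial segregation of competing species \cite{CTV,CL}.
Their first model allows only one class to be present at each vertex:
\begin{equation}\label{model}
\begin{cases}
\min J(\vv)\\
\text{subject to }\vv=e_i\text{ on }\Gamma_i,\quad v_i\geq0,\quad
v_i\cdot v_j=0\ \text{ for }i\neq j.
\end{cases}
\end{equation}
They approach it by gradient projection and by penalization. Since
\eqref{model} may have several minimizers, they go on to a second model,
{\it Segregation learning}, whose output is the unique solution $\uu$ of
\begin{equation}\label{scheme}
u_i=\max\Big(\cA u_i-\sum_{j\neq i}\cA u_j,\,0\Big)\ \text{ in }
\cX\setminus\Gamma,\qquad \uu=e_i\ \text{ on }\Gamma_i,
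\end{equation}
for $i=1,\dots,k$. Here $\cA$ is the weighted average over the neighbors. On
grids, \eqref{scheme} is a finite difference scheme for the continuous version
of \eqref{model}, see \cite{Bo,Ar}. On a fixed graph, however, $\uu$ is
admissible for \eqref{model} but usually not optimal. We ask how far from
optimal it can be, and whether an efficient method can do better.

Let $J^*$ be the minimum in \eqref{model}, let $|\cdot|_1$ be the $\ell^1$ norm
on $\bR^k$, and set
\[
\gap:=1-\frac{J^*}{J(\uu)},\qquad
\jump:=\max_{w_{xy}>0}|\uu(x)-\uu(y)|_1 .
\]
The gap is the fraction of the energy of $\uu$ that can be removed. The jump
plays the role of a mesh size. We prove three results; in the last two the
weights are arbitrary nonnegative rational numbers.

\begin{itemize}
\item For every $k$ we have $\gap\le1/4$, and $\gap\le\delta/(2+2\delta)$
whenever $\jump\le\delta\le1$. Both bounds are attained
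(Theorem \ref{thm:upper}).

\item For $k=2$, problem \eqref{model} is solvable in polynomial time
(Theorem \ref{thm:two}).

\item Let $k\geq3$, with one label per class. There is a constant $\gamma>0$
such that for all $\delta\in(0,1]$ and $\eta\in(0,\gamma\delta)$ it is NP-hard
to distinguish
\[
\gap\geq\gamma\delta\qquad\text{from}\qquad\gap\le\eta
\]
on graphs with $\jump\le\delta$. Under the Unique Games Conjecture one can take
$\gamma=1/4$ for all small $\delta$ (Theorem \ref{thm:main}).
\end{itemize}

The third is the main result. Since $\eta$ is arbitrary, it says more than that
\eqref{model} is hard to approximate: in the worst case, the energy of
Segregation learning is the very level below which polynomial time methods
cannot go. By the first result the order $\delta$ is optimal, and $1/4$ cannot
be replaced by $1/2$.

To our knowledge, neither an approximation guarantee nor a complexity result for
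\eqref{model} has appeared before, although a factor $2$ is immediate
(Remark \ref{rem:unique}). The related eigenvalue partition problem on graphs is
treated by a local method in \cite{OWO}. The change between two and three
classes is familiar from multiway cut \cite{DJPSY}. There the cost is a sum over
the cut edges, whereas in \eqref{model} it is a sum of capacities, and our
reduction must also control the solution of \eqref{scheme}.

Several tools are borrowed. The first result uses a flow between distinct
classes, of the kind that occurs in the theorem of Lov\'asz \cite{Lo} and
Cherkassky \cite{Ch}. The second is an application of the submodularity of
capacity \cite{Cho}; submodularity is used in a similar way for quadratic
problems with indicator variables in \cite{AG}. For the constant $1/4$ we use
the Max-Cut test and the decoding argument of Khot, Kindler, Mossel and O'Donnell
\cite{KKMO}, and the invariance principle of \cite{MOO}. The quantity that
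governs the test here is the Muckenhoupt constant \cite{Mu} of the Gaussian
measure, whose analogue on graphs is studied in \cite{MWW}. The main new
ingredient is Proposition \ref{prop:sim}, which shows that the displacements of
the interfaces between three classes can carry a quadratic form with both
attracting and repelling terms.

\section{Notation on graphs and preliminary facts}

Throughout, $\cX$ is finite, connected and has no loops, the weights are
symmetric, and the edges are the pairs with $w_{xy}>0$. We assume that $k\geq2$
and that the sets $\Gamma_i$ are disjoint and nonempty. For $g:\cX\to\bR$ we put
\begin{gather*}
\|\nabla g\|^2=\sum_{\{x,y\}}w_{xy}(g(x)-g(y))^2,\qquad
\cL g(x)=\sum_yw_{xy}(g(x)-g(y)),\\
\cA g(x)=\frac{\sum_yw_{xy}g(y)}{\sum_yw_{xy}}.
\end{gather*}
The set $\Sigma=\{te_i:t\geq0,\ 1\le i\le k\}$ with the $\ell^1$ distance is a
metric tree, and the admissible set of \eqref{model} is
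\[
\cS:=\{\vv:\cX\to\Sigma\ :\ \vv=e_i\text{ on }\Gamma_i\text{ for all }i\}.
\]
As in \cite{BFAE} we write $\hat u_i=u_i-\sum_{j\neq i}u_j$, so that the
equation in \eqref{scheme} reads $u_i=\max(\cA\hat u_i,0)$. A solution with
values in $[0,1]^k$ exists by Brouwer's theorem. Every solution belongs to
$\cS$, because $\hat u_i+\hat u_j\le0$ for $i\neq j$. For uniqueness see
Remark \ref{rem:unique}.

A {\it wire of type $(i,j)$}, where $i\neq j$, is a path from $\Gamma_j$ to
$\Gamma_i$ whose vertices are identified with numbers $-1=z_0<\dots<z_m=1$. The
{\it length} of its edge $[z_{l-1},z_l]$ is $z_l-z_{l-1}$. The energy of $\vv$ on
a wire $P$ is
\[
J_P(\vv):=\sum_{l=1}^m\frac{|\vv(z_l)-\vv(z_{l-1})|^2}{z_l-z_{l-1}},
\]
and $J_P(g)$ is defined in the same way for scalar $g$. By the Cauchy--Schwarz
inequality, the edges between two vertices $z<z'$ contribute at least
$(g(z')-g(z))^2/(z'-z)$ to $J_P(g)$, with equality if $g$ is affine there. The
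{\it standard profile} on $P$ is the map
$z\mapsto\max(z,0)e_i+\max(-z,0)e_j$. An edge $[\alpha,\beta]$ of $P$ is a
{\it cut edge} for $\vv\in\cS$ if $v_i(\alpha)=v_j(\beta)=0$.

\begin{lemma}\label{lem:cut}
Let $P$ be a wire of type $(i,j)$ and let $\vv\in\cS$. If $z<z'$ are vertices
with $v_i(z)=v_j(z')=0$, then $[z,z']$ contains a cut edge. In particular $P$
has a cut edge. Every cut edge $[\alpha,\beta]$ satisfies
\begin{equation}\label{eq:cut}
J_P(v_i)\geq\frac1{1-\alpha}\geq1+\alpha,\qquad
J_P(v_j)\geq\frac1{1+\beta}\geq1-\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha$ be the last vertex of $[z,z')$ with $v_i(\alpha)=0$, and let $\beta$
be the next vertex. Either $\beta=z'$ or $v_i(\beta)>0$, and in both cases
$v_j(\beta)=0$. This applies to $z=-1$, $z'=1$. The bounds \eqref{eq:cut} follow
from $v_i(1)=v_j(-1)=1$.
\end{proof}

We say that a wire has {\it current} $f>0$ if each of its edges has weight $f$
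divided by its length. Our examples are built from the following observation.

\begin{lemma}\label{lem:glue}
Suppose that $\cX$ consists of wires $P$ with currents $f_P$, which meet only in
$\Gamma$ and have $0$ as a vertex, and of further edges that join vertices where
the standard profiles have equal values. Then the standard profiles form a
solution $\uu$ of \eqref{scheme}, and $J(\uu)=2\sum_Pf_P$.
\end{lemma}

\begin{proof}
On a wire of type $(i,j)$ we have $\hat u_i(z)=z$ and $\hat u_j(z)=-z$. The
further edges do not contribute to $\cL$, so $\cL\hat u_i=\cL\hat u_j=0$ at the
interior vertices of the wire. Thus $\cA\hat u_i=z$ and $\cA\hat u_j=-z$ there.
For any other class $l$ we get
$\cA\hat u_l\le\min(-\cA\hat u_i,-\cA\hat u_j)\le0$. This proves \eqref{scheme}.
Since $0$ is a vertex, $J_P(\uu)=2$.
\end{proof}

\section{The energy of Segregation learning}

We first show that a solution of \eqref{scheme} splits an arbitrary graph into
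wires.

\begin{lemma}\label{lem:flow}
Let $\uu$ solve \eqref{scheme} and put $\ell_{xy}=|\uu(x)-\uu(y)|_1$. There are
finitely many wires $P$ in $\cX$ and numbers $f_P>0$ such that $\uu$ is the
standard profile on each $P$, and
\begin{equation}\label{eq:flow}
\sum_{P\ni\{x,y\}}f_P=w_{xy}\ell_{xy}\qquad\text{for every edge }\{x,y\}.
\end{equation}
Consequently $J(\vv)\geq\sum_Pf_PJ_P(\vv)$ for all $\vv\in\cS$, with equality
for $\vv=\uu$.
\end{lemma}

\begin{proof}
We consider only the edges with $\ell_{xy}>0$, and call
$f_{xy}=w_{xy}\ell_{xy}$ the load of such an edge.

\medskip
{\bf Step 1:} Pairing the edges at a vertex $x\notin\Gamma$.

Group the edges $\{x,y\}$ according to the direction in which the segment of
$\Sigma$ from $\uu(x)$ to $\uu(y)$ leaves $\uu(x)$. We claim that no group has
more than half of the total load. If $u_i(x)>0$, there are two directions, and
$\hat u_i(y)-\hat u_i(x)$ equals $\ell_{xy}$ in one and $-\ell_{xy}$ in the
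other. The two loads agree because $\cA\hat u_i(x)=\hat u_i(x)$. If $\uu(x)=0$,
the load in direction $e_i$ is $\sum_yw_{xy}u_i(y)$, and the claim is the
inequality $\cA\hat u_i(x)\le0$.

Represent these edges by arcs of lengths $f_{xy}$ that fill a circle, with the
arcs of each group placed consecutively. Let $m_x(y,y')$ be the measure of the
set of points in the arc of $\{x,y\}$ whose antipodes lie in the arc of
$\{x,y'\}$. Then $m_x$ is symmetric, $\sum_{y'}m_x(y,y')=f_{xy}$, and
$m_x(y,y')=0$ if the two edges are in the same group.

\medskip
{\bf Step 2:} Decomposition into paths.

Form a network whose nodes are the oriented edges. For $x\notin\Gamma$, send the
amount $m_x(y,y')$ from the node $(y,x)$ to the node $(x,y')$. Give the node
$(x,y)$ the supply $f_{xy}$ if $x\in\Gamma$, and the demand $f_{xy}$ if
$y\in\Gamma$. This is a flow with throughput $f_{xy}$ at $(x,y)$.

By Step 1, $\uu$ maps a walk that follows the flow to a path in $\Sigma$ that
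never turns back. In a tree such a path is a geodesic. Hence the flow has no
cycles, and it is a finite positive combination of paths from $\Gamma$ to
$\Gamma$. Each of them is mapped to a geodesic of positive length, which must run
from some $e_j$ to some $e_i\neq e_j$. Parametrizing this geodesic by arc length
over $[-1,1]$ turns the path into a wire on which $\uu$ is the standard profile.
Every edge has two orientations, so halving the coefficients gives
\eqref{eq:flow}.

The edge $\{x,y\}$ has length $\ell_{xy}$ on every wire through it. Therefore
$\sum_Pf_PJ_P(\vv)$ is the part of $J(\vv)$ that comes from the edges with
$\ell_{xy}>0$, and the last assertion follows.
\end{proof}

\begin{remark}\label{rem:unique}
The lemma contains the known uniqueness for \eqref{scheme}, see \cite{BFAE,AB}.
Define $D$ and $D_P$ like $J$ and $J_P$, with $|\cdot|_1$ in place of $|\cdot|$.
By the Cauchy--Schwarz and triangle inequalities, $D_P(\vv)\geq2$ for
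$\vv\in\cS$, with equality only for the standard profile. Thus
$D(\vv)\geq2\sum_Pf_P=D(\uu)$. Equality forces $\vv=\uu$ on all wires and
$\vv(x)=\vv(y)$ on all edges with $\ell_{xy}=0$, hence $\vv=\uu$. So every
solution of \eqref{scheme} is the unique minimizer of $D$ on $\cS$. Since
$J\le D\le2J$ on $\cS$, we also get $J(\uu)\le2J^*$.
\end{remark}

The next theorem replaces this factor $2$ by the exact one.

\begin{theorem}\label{thm:upper}
The solution of \eqref{scheme} satisfies $J(\uu)\le\frac43J^*$. If
$\jump\le\delta$ for some $\delta\in(0,1]$, then
\begin{equation}\label{eq:upper}
J(\uu)\le\Big(1+\frac{\delta}{2+\delta}\Big)J^*,\qquad\text{that is,}\qquad
\gap\le\frac{\delta}{2+2\delta}.
\end{equation}
For every $k\geq2$ and $\delta\in(0,1]$, equality holds in \eqref{eq:upper} on
some graph with $\jump=\delta$ and one label per class.
\end{theorem}

\begin{proof}
Let $P$ be a wire from Lemma \ref{lem:flow}, let $\vv\in\cS$, and let
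$[\alpha,\beta]$ be a cut edge, of length $\ell$. The function
$F(t)=(2+2t)/(2+t)$ is increasing and $F(1)=4/3$. So both upper bounds follow if
we show that
\begin{equation}\label{eq:onewire}
J_P(\uu)\le F(\min(\ell,1))\,J_P(\vv).
\end{equation}

Suppose that $\alpha\geq0$; the case $\beta\le0$ is symmetric. Then $\ell\le1$.
The sum $(1-\alpha)^{-1}+(1+\alpha+\ell)^{-1}$ increases with $\alpha\geq0$, so
\eqref{eq:cut} gives $J_P(\vv)\geq1+(1+\ell)^{-1}=2/F(\ell)$. As
$J_P(\uu)\le2$, we obtain \eqref{eq:onewire}.

Now suppose that $\alpha<0<\beta$, and put $p=|\alpha|\beta$. Then
\[
J_P(\uu)=2-\frac{2p}{\ell},\qquad
J_P(\vv)\geq\frac1{1+|\alpha|}+\frac1{1+\beta}=\frac{2+\ell}{1+\ell+p},
\]
and therefore
\[
\frac{J_P(\uu)}{J_P(\vv)}\le\frac2{2+\ell}\Big(1+\ell-\frac{p(1+p)}{\ell}\Big).
\]
This proves \eqref{eq:onewire} if $\ell\le1$. If $\ell>1$, we use
$(1-|\alpha|)(1-\beta)\geq0$, which says that $p\geq\ell-1$. The last bracket is
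then at most $2$, and the ratio is at most $4/(2+\ell)<4/3$.

For the equality, take wires of types $(1,j)$, $j=2,\dots,k$, with unit current
and a common end of class $1$. Let each contain the edge $[0,\delta]$ and no
longer edge. By Lemma \ref{lem:glue}, $J(\uu)=2(k-1)$. The functions
$v_1=\max(z,0)$ and $v_j=\max(\delta-z,0)/(1+\delta)$ are not both positive at
any vertex of the wire of type $(1,j)$. They define $\vv\in\cS$ with energy
$1+(1+\delta)^{-1}=2/F(\delta)$ on each wire.
\end{proof}

\section{The case of two classes}

Although $\cS$ is not convex, with two classes the whole gap can be removed
efficiently.

\begin{theorem}\label{thm:two}
For $k=2$ and rational weights, a minimizer of \eqref{model} can be computed in
polynomial time.
\end{theorem}

\begin{proof}
For $S\subset U:=\cX\setminus\Gamma$ let
\[
C_i(S):=\min\{\|\nabla g\|^2:\ g=1\text{ on }\Gamma_i,\
g=0\text{ outside }S\cup\Gamma_i\}.
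\]
The minimizer is nonnegative and solves a nonsingular linear system, so it can be
computed in polynomial time. Problem \eqref{model} amounts to minimizing
$C_1(S)+C_2(U\setminus S)$ over $S$. The inequality
\[
\|\nabla\max(g,g')\|^2+\|\nabla\min(g,g')\|^2\le\|\nabla g\|^2+\|\nabla g'\|^2
\]
holds edge by edge. Applied to the minimizers for $S$ and $S'$, it gives
$C_i(S\cup S')+C_i(S\cap S')\le C_i(S)+C_i(S')$. Hence
$S\mapsto C_1(S)+C_2(U\setminus S)$ is submodular. A rational submodular function
that can be evaluated in polynomial time can be minimized in polynomial time
\cite{GLS}.
\end{proof}

\begin{remark}
Section 4 of the arXiv version of \cite{BFAE} asserts that the penalized energy
is convex, and that the iteration
$\cL u_{i,m+1}+\veps^{-1}u_{i,m+1}\sum_{j\neq i}u_{j,m}^2=0$, started at the
harmonic extension, converges. This might suggest a convex route to
\eqref{model} for every $k$, but it fails for small $\veps$. Join one unlabeled
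vertex to a label of class $1$ and a label of class $2$ by unit weights. Both
components then follow the decreasing map $t\mapsto(2+t^2/\veps)^{-1}$ from
$t=1/2$. For $\veps<1/32$ this map exchanges the two numbers
$t_\pm=(1\pm\sqrt{1-32\veps})/4$. So the even iterates stay above $t_+$ and the
odd ones below $t_-$. Moreover, $(t_+,t_-)$ and $(t_-,t_+)$ solve the penalized
equations while their midpoint does not, which rules out convexity.
\end{remark}

\section{The main lower bound}

In this section an instance consists of a graph with rational weights, its
labels, and the solution $\uu$ of \eqref{scheme}. Thus an algorithm receives the
output of Segregation learning for free.

A {\it unique game} is a biregular bipartite graph with sides $U$ and $W$,
together with a permutation $\pi_{ab}$ of $\{1,\dots,R\}$ for each edge
$(a,b)\in U\times W$. An assignment $L:U\cup W\to\{1,\dots,R\}$ satisfies this
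edge if $\pi_{ab}(L(b))=L(a)$. The Unique Games Conjecture \cite{Kh,KR} states
that for every $\zeta\in(0,1/2)$ there is $R$ for which it is NP-hard to
distinguish games in which a fraction $1-\zeta$ of the edges can be satisfied
from games in which at most a fraction $\zeta$ can. A proof has been announced in
\cite{OAI}. We do not rely on it and keep the conjecture as a hypothesis.

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma,\delta_1\in(0,1)$ with the following
properties. Fix $k\geq3$ and $\delta\in(0,1]$, and consider instances with one
label per class and $\jump\le\delta$.
\begin{enumerate}[(i)]
\item For every $\eta\in(0,\gamma\delta)$ it is NP-hard to distinguish
$\gap\geq\gamma\delta$ from $\gap\le\eta$.
\item Assume the Unique Games Conjecture and let $\delta\le\delta_1$. For every
$\eta\in(0,\delta/4)$ it is NP-hard to distinguish $\gap\geq\delta/4$ from
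$\gap\le\eta$.
\end{enumerate}
\end{theorem}

The proof will use several times the elementary inequality
\begin{equation}\label{eq:young}
(p+t)^2\geq\frac{p^2}{1+\theta}-\frac{t^2}{\theta},\qquad p,t\in\bR,\ \theta>0.
\end{equation}

\subsection{Interfaces that carry a quadratic form}

A {\it reward problem} consists of a finite set $V$, a probability measure $\mu$
on $V$ with positive rational masses $\mu_x$, a target set $T$ equal to $\{1\}$
or $\{-1,1\}$, and a quadratic form
\[
Q(s)=\sum_{x,y\in V}\big(q^-_{xy}(s_x-s_y)^2+q^+_{xy}(s_x+s_y)^2\big),
\qquad s\in\bR^V,
\]
with rational $q^\pm_{xy}\geq0$ and $q^-_{xx}=0$. It has {\it degree at most}
$\Lambda$ if
\[
\sum_y(q^-_{xy}+q^-_{yx}+q^+_{xy}+q^+_{yx})\le\Lambda\mu_x
\qquad\text{for all }x\in V.
\]
Its value is
\[
\val:=\max_{s\in\bR^V}\big(\mu\{x:s_x\in T\}-Q(s)\big)\geq0 .
\]
Truncating $s$ to $[-1,1]$ does not decrease the objective, which is upper
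semicontinuous. So the maximum is attained in $[-1,1]^V$.

We will represent $s_x$ by the displacement of an interface along a wire. The
wire saves energy if the interface lands on a long edge, and this produces the
reward. Edges between wires produce the squares. A displacement raises one class
and lowers the other, so passing it through the cycle of classes $1,2,3,1$
reverses its sign. This produces the terms $(s_x+s_y)^2$, and it is where the
third class is needed.

\begin{proposition}\label{prop:sim}
Let $\Lambda\geq1$ and $\theta\in(0,1)$ be rational. There is
$\delta_0=\delta_0(\Lambda,\theta)\in(0,1)$ such that the following holds for
all fixed rational $0<\tau\le\delta\le\delta_0$. From a reward problem of degree
at most $\Lambda$ one can construct in polynomial time an instance with three
classes, one label per class, $J(\uu)=2$ and $\jump\le\delta$, such that
\begin{equation}\label{eq:sim}
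\frac\delta2\,(\val-5\theta)\le\gap\le\tau+\delta\,\val .
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
N=\lceil1536\Lambda/\theta\rceil,\qquad\delta_0=\frac{\theta}{4N^2},\qquad
\rho=N\delta,\qquad r=2\rho<\frac12 .
\]

{\bf Step 1:} Construction of the graph.

Fix a rational subdivision of $[-1,1]$ with the following properties. The points
$0$ and $\pm r$ are vertices. For each $t\in T$ there is an edge of length
$\delta$ with midpoint $-\rho t$, which we call {\it long}. All other edges have
length at most $\tau$.

Take three labeled vertices, one of each class. For each $x\in V$ attach three
wires $P^1_x$, $P^2_x$, $P^3_x$, of types $(1,2)$, $(3,2)$, $(3,1)$
respectively. Each has the above subdivision and current $\mu_x/3$. We call the
vertices $r$ and $-r$ of a wire its {\it upper} and {\it lower port}. Add the
following edges, summing the weights of parallel ones.
\begin{itemize}
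\item {\it Inner links}, of weight $\mu_x/(24\rho)$. One joins the lower ports
of $P^1_x$ and $P^2_x$, and one joins the upper ports of $P^2_x$ and $P^3_x$.
\item {\it Outer links}. The upper port of $P^1_x$ is joined to the upper port
of $P^1_y$ with weight $(1+\theta)^2\delta q^-_{xy}/\rho^2$, and to the lower
port of $P^3_y$ with weight $(1+\theta)^2\delta q^+_{xy}/\rho^2$.
\end{itemize}
The standard profiles equal $re_2$ at both ends of the first inner link, $re_3$
at both ends of the second, and $re_1$ at both ends of each outer link. By
Lemma \ref{lem:glue} they form the solution $\uu$, with $J(\uu)=2$ and
$\jump\le\delta$. In particular $\gap=(2-J^*)/2$.

\medskip
{\bf Step 2:} The lower bound in \eqref{eq:sim}.

Let $s\in[-1,1]^V$ attain $\val$. Then $Q(s)\le1$. Fix $x$, put
$h_\pm=r\pm\rho s_x\geq\rho$, and choose an edge
$[\alpha,\beta]\subset(-r,r)$ that contains $-\rho s_x$. On each of the three
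wires $P$ of $x$, of type $(i,j)$ say, define $v_i$ and $v_j$ by affine
interpolation of the values
\begin{align*}
&v_i=0\text{ on }[-1,\alpha],&&v_i(r)=h_+,&&v_i(1)=1,\\
&v_j=0\text{ on }[\beta,1],&&v_j(-r)=h_-,&&v_j(-1)=1,
\end{align*}
and let the third component vanish. This gives $\vv\in\cS$ with
\[
J_P(\vv)=2(1-r)+\frac{2\rho^2s_x^2}{1-r}
+\frac{h_+^2}{r-\alpha}+\frac{h_-^2}{r+\beta}.
\]
The second term is at most $4\rho^2\le\theta\delta$. Since $r-\alpha\geq h_+$ and
$r+\beta\geq h_-$, the last two terms sum to at most $h_++h_-=2r$. If
$s_x\in T$, the chosen edge is long, and these two terms are
\[
\frac{h_\pm^2}{h_\pm+\delta/2}\le h_\pm-\frac\delta2+\frac{\delta}{4N}.
\]
In all cases $J_P(\vv)\le2-\delta\one_T(s_x)+2\theta\delta$. The inner links have
no energy, and the outer links have total energy
$(1+\theta)^2\delta Q(s)\le\delta Q(s)+3\theta\delta$. Hence
$J(\vv)\le2-\delta(\val-5\theta)$.

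\medskip
{\bf Step 3:} An estimate on one wire.

Now let $\vv\in\cS$ be arbitrary. For a wire $P$ of type $(i,j)$ define numbers
$a$ and $b$ by
\[
\min(v_i(r),2r)=r+\rho a,\qquad\min(v_j(-r),2r)=r-\rho b .
\]
We claim that there is $c\in\bR$ such that
\begin{equation}\label{eq:wire}
J_P(\vv)\geq2-(1+\theta)\big(\tau+\delta\one_T(c)\big)
+\frac\rho8\big((a-c)^2+(b-c)^2\big).
\end{equation}

We select a cut edge $[\alpha,\beta]$ by Lemma \ref{lem:cut}. If $v_i(r)=0$, we
take it in $[r,1]$. If $v_i(r)>0$ and $v_j(-r)=0$, we take it in $[-1,-r]$.
Otherwise $v_i(-r)=v_j(r)=0$, and we take it in $[-r,r]$. Let $\bar\alpha$ and
$\bar\beta$ be the truncations of $\alpha$ and $\beta$ to $[-r,r]$. We show that
\begin{equation}\label{eq:sides}
J_P(v_i)\geq1+\alpha+\frac{(\bar\alpha+\rho a)^2}{2r},\qquad
J_P(v_j)\geq1-\beta+\frac{(\bar\beta+\rho b)^2}{2r}.
\end{equation}
If $\alpha\geq r$, then $v_i(r)=0$ by our selection. So $\bar\alpha+\rho a=0$,
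and the first inequality is \eqref{eq:cut}. If $\alpha<r$, put $h=v_i(r)$ and
$H=r-\alpha$. Using $(1-h)^2/(1-r)\geq2(1-h)-(1-r)$ we get
\[
J_P(v_i)\geq\frac{(1-h)^2}{1-r}+\frac{h^2}{H}\geq1+\alpha+\frac{(H-h)^2}{H}.
\]
Moreover,
\[
\frac{(H-h)^2}{H}\geq\frac{(\min(H,2r)-\min(h,2r))^2}{2r}
=\frac{(\bar\alpha+\rho a)^2}{2r}.
\]
Indeed, this is clear if $H\le2r$ or if $H,h\geq2r$. If $h<2r<H$, it holds
because $t\mapsto(t-h)^2/t$ increases for $t>h$. This proves the first inequality
in \eqref{eq:sides}. The second is symmetric, since by our selection
$\beta\le-r$ occurs only if $v_j(-r)=0$.

Put $\ell=\beta-\alpha$ and $c=-(\bar\alpha+\bar\beta)/(2\rho)$. Both
$\bar\alpha$ and $\bar\beta$ are within $\ell/2$ of $-\rho c$. Adding the
inequalities \eqref{eq:sides} and using $(p+t)^2\geq p^2/2-t^2$, we obtain
\[
J_P(\vv)\geq2-\ell-\frac{\ell^2}{8\rho}+\frac\rho8\big((a-c)^2+(b-c)^2\big).
\]
Here $\ell/(8\rho)\le1/(8N)\le\theta$. Either $\ell\le\tau$, or the edge is long,
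in which case $\ell=\delta$ and $c\in T$. This proves \eqref{eq:wire}.

\medskip
{\bf Step 4:} The upper bound in \eqref{eq:sim}.

Let $a^l_x,b^l_x,c^l_x$ be the numbers of Step 3 for the wire $P^l_x$. Arrange
them in the order
\[
a^1_x,\ c^1_x,\ b^1_x,\ b^2_x,\ c^2_x,\ a^2_x,\ a^3_x,\ c^3_x,\ b^3_x,
\]
and let $\omega_x$ be the difference between the largest and the smallest. Let
$s_x$ be one of $c^1_x,c^2_x,c^3_x$, chosen in $T$ if this is possible.

Since truncation is $1$-Lipschitz, the two inner links of $x$ have energy at
least
\[
\frac{\mu_x\rho}{24}\big((b^1_x-b^2_x)^2+(a^2_x-a^3_x)^2\big).
\]
Add \eqref{eq:wire} for the three wires, multiplied by the current $\mu_x/3$.
Each of the eight consecutive differences in the list then appears squared, with
the coefficient $\mu_x\rho/24$. These squares sum to at least $\omega_x^2/8$.
Summing over $x$, the wires and the inner links have energy at least
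\begin{equation}\label{eq:inner}
2-(1+\theta)\big(\tau+\delta\mu\{x:s_x\in T\}\big)
+\frac{N\delta}{192}\sum_x\mu_x\omega_x^2 .
\end{equation}
Looking only at the component $v_1$, we see that the outer links have energy at
least
\[
(1+\theta)^2\delta\sum_{x,y}
\big(q^-_{xy}(a^1_x-a^1_y)^2+q^+_{xy}(a^1_x+b^3_y)^2\big).
\]
The numbers $a^1_x-a^1_y$ and $a^1_x+b^3_y$ are within $\omega_x+\omega_y$ of
$s_x-s_y$ and $s_x+s_y$ respectively. By \eqref{eq:young}, the degree bound and
$(1+\theta)^2\le4$, the last expression is at least
\begin{equation}\label{eq:outer}
(1+\theta)\delta Q(s)-\frac{8\Lambda\delta}{\theta}\sum_x\mu_x\omega_x^2 .
\end{equation}
Since $N/192\geq8\Lambda/\theta$, adding \eqref{eq:inner} and \eqref{eq:outer}
gives $J(\vv)\geq2-(1+\theta)(\tau+\delta\,\val)$. This completes the proof.
\end{proof}

\subsection{NP-hardness of the reward problem}

We use the following result \cite{BK}. There is a rational $c_0\in(0,1)$ such
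that, given a graph $G$ with $m$ vertices and maximum degree at most three and an
integer $0\le K\le m$, it is NP-hard to distinguish whether the independence
number of $G$ is at least $K+c_0m$ or at most $K$.

\begin{lemma}\label{lem:np}
There is a rational $c_1\in(0,1)$ such that, for reward problems of degree at
most $1$, it is NP-hard to distinguish $\val\geq c_1$ from $\val=0$.
\end{lemma}

\begin{proof}
Let $V$ consist of the vertices of $G$ and one more point $o$, and let
$T=\{1\}$. Put $n_x=1$ and $g_x=1+\deg x$ for $x\neq o$, and put $n_o=m$ and
$g_o=m-2K$. Define
\[
Q_0(s)=\sum_{x\in V}n_xs_x^2,\qquad
Q_1(s)=\sum_{x\neq o}(s_o-s_x)^2+\sum_{\{x,y\}\in E(G)}(s_x+s_y)^2 .
\]
Then $Q_1\le8Q_0$. For $\chi\in\{0,1\}^V$, let $S=\{x\neq o:\chi_x=1\}$ and let
$e(S)$ be the number of edges of $G$ inside $S$. Expanding the squares gives
\begin{equation}\label{eq:boolean}
g\cdot\chi-Q_1(\chi)=2\chi_o(|S|-K)-2e(S).
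\end{equation}
With $\kappa=c_0/5$ and $M=8/\kappa>40$, we set
\[
\mu=\frac{Mn+(1-\kappa)g}{Z},\qquad Q=\frac{MQ_0+Q_1}{Z},
\]
where $Z\le(2M+5)m$ is chosen so that $\mu$ has total mass one. We have
$Z\mu_x\geq(M-1)n_x$. Writing $s_x^2=\frac14(s_x+s_x)^2$, the sum in the
definition of the degree is at most $(M/2+4)n_x/Z\le\mu_x$.

Suppose that $S$ is independent and $|S|\geq K+c_0m$. Let $\chi$ be the indicator
of $S\cup\{o\}$. By \eqref{eq:boolean} and $g\cdot\chi\le5m$,
\[
Z\,\val\geq(1-\kappa)g\cdot\chi-Q_1(\chi)\geq2c_0m-5\kappa m=c_0m .
\]
So $\val\geq c_1:=c_0/(2M+5)$.

Suppose instead that the independence number is at most $K$. Then
$|S|-e(S)\le K$ for every $S$, so $Q_1(\chi)\geq g\cdot\chi$ for every
$\chi\in\{0,1\}^V$. Given $s\in\bR^V$, let $\chi$ be the indicator of
$\{x:s_x=1\}$. The vectors $\chi$ and $s-\chi$ have disjoint supports, so
$Q_0(s)=n\cdot\chi+Q_0(s-\chi)$. By \eqref{eq:young},
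\[
Q_1(s)\geq(1-\kappa)Q_1(\chi)-\kappa^{-1}Q_1(s-\chi)
\geq(1-\kappa)g\cdot\chi-MQ_0(s-\chi).
\]
Hence $Q(s)\geq\mu\cdot\chi$, which means that $\val=0$.
\end{proof}

\subsection{A larger gap from unique games}

We expand a function on $\{-1,1\}^R$ as
$f(\xi)=\sum_Sf[S]\prod_{l\in S}\xi_l$ and write
\[
\Inf^{\le d}_l(f)=\sum_{S\ni l,\ |S|\le d}f[S]^2,\qquad
I(f)=\sum_S|S|\,f[S]^2 .
\]

\begin{lemma}\label{lem:ug}
Assume the Unique Games Conjecture. There is an absolute constant $\Lambda$ such
that, for every $\eta\in(0,1/2)$ and for reward problems of degree at most
$\Lambda$, it is NP-hard to distinguish $\val\geq0.504$ from $\val\le\eta$.
\end{lemma}

\begin{proof}
Put $d=10^7$ and $\veps=d^{-2}$. Let $\nu>0$ be given by
Proposition \ref{prop:cube} for $d$ and $\eta/2$. We apply the conjecture with
$\zeta=\min(\veps/2000,\ \eta\nu^2/(8d))$.

Given a game, let $V=W\times\{-1,1\}^R$, let $\mu$ be uniform, and let
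$T=\{-1,1\}$. Choose a uniform $a\in U$, two independent uniform neighbors $b,b'$
of $a$, and a uniform $\xi\in\{-1,1\}^R$. Obtain $\xi'$ from $-\xi$ by changing
each sign independently with probability $\veps/2$. Both
$x=(b,\xi\circ\pi_{ab})$ and $y=(b',\xi'\circ\pi_{ab'})$ have law $\mu$. Hence
\[
Q(s):=\frac{0.495}{2\veps}\,\bE(s_x+s_y)^2
\]
defines a reward problem of degree at most $\Lambda:=1/\veps$. For fixed $R$ it
is constructed in polynomial time.

\medskip
{\bf Step 1:} Suppose that $L$ satisfies a fraction $1-\zeta$ of the edges.

Take $s_{(b,\xi)}=\xi_{L(b)}\in T$. Then $s_x+s_y\neq0$ with probability at most
$\veps/2+2\zeta$. So $Q(s)\le0.495(1+4\zeta/\veps)\le0.496$, and
$\val\geq0.504$.

\medskip
{\bf Step 2:} A lower bound for $Q(s)$, for any $s\in[-1,1]^V$.

Put $f_b(\xi)=s_{(b,\xi)}$ and $g_a(\xi)=\bE_bf_b(\xi\circ\pi_{ab})$, where $b$
is a uniform neighbor of $a$. Since $b$ and $b'$ are independent given $a$,
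\[
\frac12\bE(s_x+s_y)^2=\bE(s_x-g_a(\xi))^2
+\bE_a\sum_S\big(1+(\veps-1)^{|S|}\big)g_a[S]^2 .
\]
Let $p_a$ be the part of the expansion of $g_a$ in which $|S|$ is odd and at most
$d$. For these $S$ the multiplier is
$1-(1-\veps)^{|S|}\geq(1-1/d)\veps|S|$. For all other $S$ it is at least
$(1-1/d)\veps d$, and this number is less than $1$. Also,
\[
\bE(s_x-p_a(\xi))^2=\bE(s_x-g_a(\xi))^2+\bE(g_a(\xi)-p_a(\xi))^2 .
\]
It follows that
\begin{equation}\label{eq:fourier}
Q(s)\geq0.494\,\bE_aI(p_a)+10^6\,\bE(s_x-p_a(\xi))^2 .
\end{equation}

\medskip
{\bf Step 3:} Suppose that at most a fraction $\zeta$ of the edges can be
satisfied.

Call $a$ {\it exceptional} if $\Inf^{\le d}_l(g_a)>\nu$ for some $l$, and in that
case put $L(a)=l$. By convexity,
$\bE_b\Inf^{\le d}_{\pi_{ab}^{-1}(l)}(f_b)>\nu$. The influences of $f_b$ are at
most $1$, so for at least a fraction $\nu/2$ of the neighbors $b$ the index
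$\pi_{ab}^{-1}(l)$ lies in
\[
C_b:=\{l':\Inf^{\le d}_{l'}(f_b)\geq\nu/2\}.
\]
We have $|C_b|\le2d/\nu$. Choose $L(b)$ uniformly in $C_b$ when this set is not
empty, and complete $L$ arbitrarily. The expected fraction of satisfied edges is
at least $\bP(a\text{ exceptional})\,\nu^2/(4d)$. Therefore
$\bP(a\text{ exceptional})\le\eta/2$.

For every other $a$, Proposition \ref{prop:cube} applies to $p_a$. Together with
Markov's inequality and \eqref{eq:fourier}, this gives
\begin{align*}
\mu\{x:|s_x|=1\}
&\le\bP(|p_a(\xi)|\geq0.999)+10^6\,\bE(s_x-p_a(\xi))^2\\
&\le\eta+0.494\,\bE_aI(p_a)+10^6\,\bE(s_x-p_a(\xi))^2\le\eta+Q(s).
\end{align*}
Hence $\val\le\eta$.
\end{proof}

\subsection{Proof of the main theorem and consequences}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let first $k=3$. In both parts we apply Proposition \ref{prop:sim} with a
rational $\delta'\le\delta$ in place of $\delta$, and with a rational
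$\tau\le\min(\delta',\eta/2)$.

$(i)$ Use Lemma \ref{lem:np}, with $\theta=c_1/10$,
$\delta_0=\delta_0(1,\theta)$ and
$\delta'\in[\delta_0\delta/2,\delta_0\delta]$. By \eqref{eq:sim}, the two cases
of the lemma give $\gap\geq c_1\delta_0\delta/8$ and $\gap\le\tau$. We set
$\gamma=c_1\delta_0/10$.

$(ii)$ Use Lemma \ref{lem:ug} with $\eta/2$ in place of $\eta$. Take
$\theta=1/2000$, $\delta_1=\delta_0(\Lambda,\theta)$ and
$\delta'\in[0.999\delta,\delta]$. Note that $\delta_1$ does not depend on $\eta$.
The two cases give $\gap\geq0.2504\,\delta$ and $\gap\le\eta$.

For $k>3$ we attach wires of types $(1,j)$, $j=4,\dots,k$, with total current
$10^{-4}$, with $0$ as a vertex and with edges of length at most $\tau$. They
meet the rest of the graph only in a labeled vertex, so both $J(\uu)$ and $J^*$
are sums over the old and the new part. The new part has gap at most $\tau$ by
Theorem \ref{thm:upper}. Thus the bound $\gap\le\eta$ is preserved, and the lower
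bounds are divided by at most $1.0001$. They remain above $\gamma\delta$ and
$\delta/4$.
\end{proof}

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$. Fix $k\geq3$ and $\delta\in(0,1]$, and
consider instances with one label per class and $\jump\le\delta$.
\begin{enumerate}[(i)]
\item For no $\eta>0$ is there a polynomial time algorithm that finds
$\vv\in\cS$ with $J(\vv)\le(1-\eta)J(\uu)$ whenever $\gap\geq\gamma\delta$.
\item No polynomial time algorithm always finds $\vv\in\cS$ with
$J(\vv)\le(1+\gamma\delta)J^*$.
\end{enumerate}
If the Unique Games Conjecture holds and $\delta\le\delta_1$, both statements
hold with $1/4$ in place of $\gamma$.
\end{corollary}

\begin{proof}
An output as in $(i)$ certifies that $\gap\geq\eta$. So the algorithm would
distinguish $\gap\geq\gamma\delta$ from $\gap\le\frac12\min(\eta,\gamma\delta)$.
An algorithm as in $(ii)$ would satisfy $(i)$ with $\eta=(\gamma\delta)^2$. The
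same arguments apply with $1/4$ in place of $\gamma$.
\end{proof}

\begin{remark}
The gap in these graphs comes from the classification, and not merely from the
values of $\uu$. Suppose that $\vv\in\cS$ keeps the classes of $\uu$, in the
sense that $v_j=0$ for all $j\neq i$ wherever $u_i>0$. By Lemma \ref{lem:cut},
each wire in Proposition \ref{prop:sim} then has a cut edge with an endpoint at
$0$. Such an edge is not long, so $J(\vv)\geq2-\tau$.
\end{remark}

\section{Conclusion}

We have found the exact worst-case loss of energy in passing from the segregation
model \eqref{model} to Segregation learning. With two classes the loss can be
recovered in polynomial time. With three or more it is NP-hard to recover any
fixed part of it. For small $\delta$, Segregation learning is within a factor
$1+\delta/2$ of the minimum when $\jump\le\delta$, while the factor $1+\delta/4$
is NP-hard under the Unique Games Conjecture. We have not determined the
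threshold between these two factors. Our lower bounds concern the energy on
general weighted graphs; they do not address planar or random geometric graphs,
or the accuracy of the predicted labels.

\section{Appendix}

Here we prove the two inequalities behind Lemma \ref{lem:ug}. The first is an
isocapacitary inequality of a classical type, for which we need an explicit
constant below $1/2$. Let $G$ be a standard Gaussian vector in $\bR^R$, and let
$\varphi$ be the standard Gaussian density on $\bR$.

\begin{proposition}[Gaussian capacity]\label{prop:gauss}
For every odd polynomial $p$ on $\bR^R$ and every $t>0$,
\[
\bP(|p(G)|\geq t)\le0.49\,t^{-2}\,\bE|\nabla p(G)|^2 .
\]
\end{proposition}

\begin{proof}
For $z\geq0$ put
\[
K(z)=\varphi(z)\int_0^z\frac1\varphi,\qquad
M(z)=\frac1{\varphi(z)}\int_z^\infty\varphi,\qquad B=KM .
\]
We first show that $B\le0.49$. Since $K\le\min(z,2/z)$ and $M\le1/z$, the
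function $B$ vanishes at $0$ and at infinity. As $B'=M-K$, at a maximum point of
$B$ we have $B=K^2=M^2$. The function $M(z)=\int_0^\infty e^{-zy-y^2/2}\,dy$
decreases, and $K$ increases on $[0,1]$ because $K'=1-zK$. Finally
$K(0.9)=0.692\ldots$ and $M(0.9)=0.691\ldots$. So $\min(K,M)<0.7$ everywhere, and
the bound on $B$ follows.

After multiplying $p$ by radial cutoffs and passing to the limit, it is enough to
treat an odd Lipschitz function $p$. By Ehrhard's inequality \cite{Eh}, there is
a nondecreasing Lipschitz function $h$ on $\bR$ such that $h(G_1)$ has the same
law as $p(G)$ and $\int(h')^2\varphi\le\bE|\nabla p(G)|^2$. This law is
symmetric, so $h$ is odd. We may assume that $h$ reaches the value $t$, for the
first time at $z>0$. The Cauchy--Schwarz inequality gives
$t^2\le\int_0^z(h')^2\varphi\cdot\int_0^z1/\varphi$, and hence
\[
\bP(|p(G)|\geq t)=2\int_z^\infty\varphi
\le\frac{2B(z)}{t^2}\int_0^z(h')^2\varphi
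\le\frac{0.49}{t^2}\,\bE|\nabla p(G)|^2 .\qedhere
\]
\end{proof}

\begin{proposition}[Small influences]\label{prop:cube}
For every $d\geq1$ and $\eta>0$ there is $\nu\in(0,1)$, independent of $R$, with
the following property. Let $\xi$ be uniform on $\{-1,1\}^R$, and let $p$ be an
odd multilinear polynomial of degree at most $d$ with $\bE p(\xi)^2\le1$ and
$\max_l\Inf^{\le d}_l(p)\le\nu$. Then
\[
\bP(|p(\xi)|\geq0.999)\le0.494\,I(p)+\eta .
\]
\end{proposition}

\begin{proof}
Fix a smooth $\psi:\bR\to[0,1]$ with $\psi(t)=1$ for $|t|\geq0.999$ and
$\psi(t)=0$ for $|t|\le0.998$. The invariance principle (\cite{MOO}, in the form
of \cite[Section 11.6]{OD}) states that
\[
|\bE\psi(p(\xi))-\bE\psi(p(G))|
\le9^d\|\psi^{(4)}\|_\infty\sum_l\big(\Inf^{\le d}_l(p)\big)^2 .
\]
The sum is at most $d\nu$, so the right hand side is at most $\eta$ for small
$\nu$. Since $p$ is multilinear, $\bE|\nabla p(G)|^2=I(p)$.
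Proposition \ref{prop:gauss} now gives
$\bE\psi(p(G))\le0.49\,I(p)/0.998^2\le0.494\,I(p)$.
\end{proof}

\end{document}
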